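# Best Possible Uniform Rates of Linear Wavelet Density Estimators for Unpredictable Ergodic Processes with Hölder or Step Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast the linear wavelet density estimator can converge along a stationary ergodic process in $\mathbb R^d$, observed on $[0,T]$, when the process is as favourable as possible. The paths are either $1/\beta$-Hölder with a nonrandom constant, $1\le\beta<d$, or step functions with holding times bounded below, in which case $\beta=0$. The process is unpredictable in the sense that its conditional occupation density, given the past at a fixed lag, has an integrable supremum. Put $\kappa=d-\beta$, and consider a cube on which the density is continuous and positive. For every such process, the uniform stochastic error at a large resolution $J$ is with high probability at least of order $\min(1,J2^{J\kappa}/T)$. We construct a process with bounded conditional densities whose mean stochastic error is $O(J2^{J\kappa}/T)$ for all large $J$ and all $T$. For a density of exact smoothness $s$, not exceeding the regularity of the wavelet, the best rate is therefore $(\log T/T)^{s/(s+\kappa)}$. Under the uniform ergodic hypothesis of Bouzebda, Didi and El Hajj, with conditioning on the whole past, no deterministic resolution attains this rate in mean, but suitable processes attain it up to any prescribed factor tending to infinity.

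**Keywords:** multivariate density estimation, ergodicity, continuous time processes, wavelet-based estimators, lower bounds, discrepancy, martingale differences.

**Mathematics Subject Classification:** 62G07; 62M09; 60G10; 11K38.

## 1. INTRODUCTION

Suppose that a stationary ergodic process $\mathbf X=\{\mathbf X_t:t\in\mathbb R\}$, with values in $\mathbb R^d$ and marginal density $f$, is recorded on $[0,T]$. The linear wavelet estimator of $f$ at resolution $J$ is

$$\widehat f_{T,J}(\mathbf x)=\frac1T\int_0^TK_J(\mathbf x,\mathbf X_t)\,dt,$$

where $K_J$ is the projection kernel of a multiresolution analysis. For $n$ independent or suitably mixing observations, the uniform stochastic error is $O((2^{Jd}\log n/n)^{1/2})$; see Masry (1997), and Giné and Nickl (2009) for exact results in the independent univariate case. In continuous time the error can be smaller. Castellana and Leadbetter (1986), Leblanc (1995) and Bosq (1997) give conditions for the "superoptimal" rate $T^{-1/2}$, up to logarithmic factors in the uniform norm. Blanke and Bosq (2000) obtain intermediate minimax rates.

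Bouzebda, Didi and El Hajj (2015) dispense with mixing. They assume that $\mathbf X_t$ has a conditional density given the past up to time $t-\delta$, and that the time averages of these densities converge uniformly. For the stochastic error they state the bound $O((2^{Jd}\log T/T)^{1/2})+O(2^{-Jd/2})$, and they describe their rates as optimal.

Their hypothesis says that the process keeps receiving fresh randomness. It does not prevent the process from remembering its whole history and correcting its own sampling errors. This raises the question of how small the error can be for *any* process of this kind. Minimax theory does not answer it, since it concerns the worst process in a class.

We give the answer for Hölder paths and for step paths. With $\kappa$ as in the abstract, the smallest possible stochastic error is of order

$$J2^{J\kappa}/T.$$

For step paths this is the square of the error for independent data. For continuous paths it is smaller still. The lower bound holds for each individual process, and one process attains it at all large resolutions simultaneously. If the averaged conditional densities converge uniformly, an additional unbounded factor is necessary, and any such factor is sufficient.

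The closest earlier work known to us lies outside density estimation. At a single scale, Peres, Talwar and Wieder (2015) show that a bounded bias in the allocation of balls to bins leaves a logarithmic gap. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas (2019) reduce the discrepancy of a random sequence by pushing against its empirical Haar coefficients, and we borrow this idea of wavelet feedback. Their rule divides the available bias evenly among the levels. In dimension one it yields a bound of order $\log^2n$ for the unnormalized Haar sums, whereas the sharp result here requires a single logarithm. Feedback on finitely many coefficients also drives the self-repelling diffusions of Benaïm and Gauthier (2017). Deterministic curves approximating a given measure are studied by Ehler *et al.* (2021); there is no unpredictability constraint in that problem.

The main difficulty is to control infinitely many levels with one bounded correction. We remove ordinary errors slowly, so that the corrections from different levels mostly cancel. Exceptional errors go to a priority queue, which has the whole remaining budget at its disposal. The correction acts only on the speed at which a random curve is traversed.

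Section 2 fixes the notation. The lower bounds are stated in Section 3, and the matching examples and resulting rates in Section 4. Section 5 discusses the scope of the results. All proofs are collected in Section 6; none uses the theorems of Bouzebda *et al.* (2015).

## 2. MULTIRESOLUTION ANALYSIS

Fix an orthonormal multiresolution analysis $(V_j)$ of $L_2(\mathbb R^d)$. We assume that its scaling function $\phi$, with $\int\phi=1$, and its wavelets $\psi_1,\dots,\psi_{2^d-1}$ are compactly supported and of class $C^r$, $r\ge1$. The projection $P_J$ on $V_J$ has the kernel

$$K_J(\mathbf x,\mathbf y)=2^{Jd}\sum_{\mathbf k\in\mathbb Z^d}\phi(2^J\mathbf x-\mathbf k)\phi(2^J\mathbf y-\mathbf k).$$

It reproduces polynomials of degree at most $r$ (Meyer (1992), Chapter 2), and

$$|K_J(\mathbf x,\mathbf y)|\le C2^{Jd}\,\mathbf 1\{|\mathbf x-\mathbf y|\le C2^{-J}\}.\tag{2.1}$$

Cubes are compact with nonempty interior, $|B|$ is Lebesgue measure, and $\|\cdot\|_D$ is the supremum norm on $D$. We write

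$$f_J=P_Jf=\mathbb E\widehat f_{T,J},\qquad \mathcal E_{T,J}=\|\widehat f_{T,J}-f_J\|_D.$$

## 3. MULTIVARIATE DENSITY ESTIMATION: LOWER BOUNDS

Let $\mathbf X$ be stationary and ergodic, and let $\mathcal F_t=\sigma(\mathbf X_u:u\le t)$. Fix $\beta\in\{0\}\cup[1,d)$ and put $\kappa=d-\beta>0$. We use the following hypotheses.

(H.1) There is a nonrandom $L$ with the following property. If $\beta\ge1$, then $|\mathbf X_t-\mathbf X_u|\le L|t-u|^{1/\beta}$ for $|t-u|\le1$. If $\beta=0$, the paths are right-continuous step functions whose jumps are at least $1/L$ apart.

(H.2) There are $\delta>0$ and an integrable random variable $M$ such that, for every Borel set $B$,

$$\mathbb E\Big[\int_\delta^{2\delta}\mathbf 1_B(\mathbf X_t)\,dt\Bigm|\mathcal F_0\Big]\le M|B|\quad a.s.$$

(H.3) The density $f$ is bounded. For some $\delta>0$, $\mathbf X_t$ has a conditional density $F_t$ given $\mathcal F_{t-\delta}$, and

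$$\epsilon(R):=\mathbb E\Big\|\frac1R\int_0^RF_t\,dt-f\Big\|_\infty\to0\quad\text{as }R\to\infty.$$

**Comments on hypotheses.** Condition (H.3) is the mean version of Condition (C.1) of Bouzebda *et al.* (2015), with the past started at $-\infty$ instead of $0$. It implies (H.2), by conditioning $\|\int_\delta^{\delta+R}F_t\,dt\|_\infty$ on $\mathcal F_0$ for a large $R$. A bounded conditional density also implies (H.2). Condition (H.1) is additional. It limits how much space the path can explore in unit time, and the case $\beta=1$ is that of bounded speed.

**Theorem 3.1.** *Assume* (H.1) *and* (H.2)*, and let $f$ be continuous and positive on a cube $D$. There is $c>0$ such that*

$$\lim_{J_1\to\infty}\ \inf_{T>0}\ \mathbb P\Big(\mathcal E_{T,J}\ge c\min\Big\{1,\frac{J2^{J\kappa}}T\Big\}\ \text{ for all }J\ge J_1\Big)=1.$$

Under (H.3), no constant multiple of this bound can be maintained.

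**Theorem 3.2.** *Assume* (H.1) *and* (H.3)*, and let $f$ be continuous and positive on a cube $D$. If $T_J/(J2^{J\kappa})\to\infty$, then*

$$\sup_{T_J\le T\le2T_J}\frac{T\,\mathbb E\,\mathcal E_{T,J}}{J2^{J\kappa}}\to\infty\quad\text{as }J\to\infty.$$

Both theorems are proved in Section 6.

## 4. MULTIVARIATE DENSITY ESTIMATION: EXTREMAL PROCESSES

**Theorem 4.1.** *Let $\beta\in\{0\}\cup[1,d)$ and $\delta>0$. Let $g$ be continuous and positive on a cube $D$, with $\int_Dg<1$, and let $\omega_J\ge1$ be nondecreasing. There are constants $j_0,C$ and a stationary ergodic process satisfying* (H.1)*, with $f=g$ on $D$, such that the following hold.*

(i) *The conditional law of $\mathbf X_\delta$ given $\mathcal F_0$ has a density bounded by $C$.*

(ii) *For all $J\ge j_0$ and $T>0$,*

$$\mathbb E\,\mathcal E_{T,J}\le C\omega_J\frac{J2^{J\kappa}}T.$$

(iii) *For an almost surely finite random variable $\Xi$, and all $J\ge j_0$ and $T>0$,*

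$$\mathcal E_{T,J}\le\Xi\,\omega_J\frac{(J+\log(2+T))2^{J\kappa}}T.$$

(iv) *If $\omega_J\to\infty$, then $f$ is continuous on $\mathbb R^d$ and* (H.3) *holds. The uniform convergence in* (H.3) *also holds almost surely and in $L^2$, whether the past is started at $-\infty$ or at $0$.*

The choice $\omega_J\equiv1$ matches Theorem 3.1. An arbitrary $\omega_J\to\infty$ matches Theorem 3.2, and the process then satisfies Condition (C.1) of Bouzebda *et al.* (2015) in its original form.

### *4.1. Rates of Convergence*

Let $D$ be a cube in the interior of a cube $D'$, and let $0<s\le r$. A function $g$ on $D'$ has *exact smoothness* $s$ if it meets two conditions. First, for each $\mathbf x\in D$ it differs on $D'$ from a polynomial of degree less than $s$ by at most $C|\cdot-\mathbf x|^s$. Second,

$$\inf_{v\in V_J}\|g-v\|_D\ge c2^{-Js},\qquad J\ge0.\tag{4.1}$$

An example is a constant plus a small multiple of $\sum_{j\ge j_1}2^{-js}\psi_1(2^j\cdot-\mathbf k_j)$, where the terms have disjoint supports in $D$. Put

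$$\varrho_T=\Big(\frac{\log T}T\Big)^{s/(s+\kappa)},\qquad J_T=\lfloor s^{-1}\log_2(1/\varrho_T)\rfloor.$$

**Corollary 4.2.** *Let $g$ be continuous and positive on $D'$, of exact smoothness $s\le r$, with $\int_{D'}g<1$. Consider the stationary ergodic processes satisfying* (H.1) *with $f=g$ on $D'$.*

(i) *For each of them satisfying* (H.2)*, there is $c>0$ such that*

$$\mathbb P\Big(\inf_{J\ge0}\|\widehat f_{T,J}-f\|_D\ge c\varrho_T\Big)\to1.$$

(ii) *For one of them, with bounded conditional densities, $\|\widehat f_{T,J_T}-f\|_D=O(\varrho_T)$ almost surely and in mean.*

(iii) *For each of them satisfying* (H.3)*, and each deterministic resolution $J(T)\ge0$,*

$$\limsup_{T\to\infty}\varrho_T^{-1}\,\mathbb E\|\widehat f_{T,J(T)}-f\|_D=\infty.$$

(iv) *Given $\Omega_T\to\infty$, one of them satisfies* (H.3) *and has $\|\widehat f_{T,J_T}-f\|_D=O(\Omega_T\varrho_T)$ almost surely and in mean.*

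The proofs of Theorem 4.1 and Corollary 4.2 are also deferred to Section 6.

**Some comments on the results.** Part (i) of the corollary covers every data-driven choice of resolution. The rate $\varrho_T$ is faster than $T^{-1/2}$ whenever $s>\kappa$. For example, take $d=2$, bounded speed and $s=2$. Balancing $(2^{Jd}\log T/T)^{1/2}$ with the bias gives $(\log T/T)^{1/3}$, whereas the best possible rate is $(\log T/T)^{2/3}$.

The factor $J$ in Theorem 3.1 can disappear without (H.2). Let $d=1$, and let $\mathbf X$ follow a stationary orbit of the binary odometer on $[0,1)$, with unit holding times and a uniform phase. The orbit splits into runs of $2^J$ points, each forming a shifted lattice of mesh $2^{-J}$. Since $\sum_k\phi(\cdot-k)=1$, complete runs contribute no error on $D\subset(0,1)$ when $J$ is large. The two incomplete runs give $\mathcal E_{T,J}\le C2^J/T$.

## 5. CONCLUDING REMARKS AND FUTURE WORK

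The lower bounds concern the linear wavelet estimator. A bound valid for each individual process cannot cover all estimators, since an estimator could simply output the density of that process. The extremal processes are built for the purpose and depend on $g$, $D$ and the wavelet.

We do not treat random Hölder constants, as occur for Gaussian processes, nor lower bounds under conditioning on a finite past alone. The corresponding question for the wavelet regression estimator is also left for future work.

## 6. PROOFS

We write $\tau_j=2^{j\kappa}$. The positive constants $c,C$ may change from line to line. They do not depend on times, levels or the deviation parameter $x$. We begin with two standard inequalities.

**Lemma 6.1.** *Let $(\zeta_n)$ be adapted to a filtration $(\mathcal H_n)$.*

(a) *If $0\le\zeta_n\le1$, then for each finite set $I$ and integer $k\ge1$,*

$$\mathbb P\Big(\sum_{n\in I}\zeta_n\ge2\sum_{n\in I}\mathbb E[\zeta_n\mid\mathcal H_{n-k}]+kx\Big)\le e^{-x}.$$

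(b) *Suppose that $|\zeta_n|\le B$, that $\mathbb E[\zeta_n\mid\mathcal H_{n-2}]=0$ for $n\ge2$, and that $\sum_{n=2}^N\mathbb E[\zeta_n^2\mid\mathcal H_{n-2}]\le v$. Then, with absolute constants,*

$$\mathbb P\Big(\max_{n\le N}\Big|\sum_{l=1}^n\zeta_l\Big|\ge y\Bigm|\mathcal H_0\Big)\le C\exp\Big(-\frac{cy^2}{v+By}\Big).$$

*Proof.* (a) We have $e^z\le1+2z$ on $[0,1]$. So, on each residue class modulo $k$, the exponential of $\sum(\zeta_n-2\mathbb E[\zeta_n\mid\mathcal H_{n-k}])$ has mean at most one. Average over the classes by convexity and use Markov's inequality.

(b) The case $y\le3B$ is trivial. Otherwise discard $\zeta_1$ and separate the even and odd terms. One of these two martingales reaches $y/3$ in modulus. By Freedman (1975), a martingale with increments bounded by $B$ and total conditional variance at most $v$ reaches $z$ in modulus with probability at most $2\exp(-z^2/(2v+2Bz))$. □

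### *Proof of Theorem 3.1*

**Step 1: preliminaries.** By stationarity and conditioning, (H.2) extends to any bounded time interval in $[\delta,\infty)$. It also implies that $f$ is bounded. The time-$a$ map of an ergodic flow is ergodic for all but countably many $a$ (Pugh and Shub (1971)). After enlarging $\delta$ and changing the time unit, we may therefore assume that

$$\mathbb E\Big[\int_{i+1}^{i+4}\mathbf 1_B(\mathbf X_t)\,dt\Bigm|\mathcal F_i\Big]\le M_i|B|,\qquad i\in\mathbb Z,\tag{6.1}$$

where $(M_i)$ is adapted, stationary, ergodic and integrable.

Let $D_0$ be the cube concentric with $D$ with half its side. There is $b>0$ such that $f_J\ge2b$ on $D_0$ for all large $J$. Write $\tau=\tau_J$ and, for a time interval $I$,

$$k_I(\mathbf x)=\int_IK_J(\mathbf x,\mathbf X_t)\,dt,\qquad\Delta_I=k_I-|I|f_J.$$

A *cell* is a dyadic cube of side $2^{-J}$. It is *visited* during $I$ if $K_J(\mathbf x,\mathbf X_t)\ne0$ for some $\mathbf x$ in the cell and some $t\in I$.

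By (H.1) and (2.1), at most $n_J=C2^{J\beta}$ cells are visited in unit time. Moreover, a visit during $[i-1,i]$ forces the path to spend a time at least $c2^{-J\beta}$, within $[i-2,i+1]$, in a ball of radius $C2^{-J}$ around the cell. Hence, for each cell,

$$\mathbb P(\text{visit during }[i-1,i]\mid\mathcal F_{i-3})\le CM_{i-3}/\tau.\tag{6.2}$$

By stationarity we may take $[-T,0]$ as the observation interval. Put $S=\lfloor c_0J\tau\rfloor$, with $c_0$ to be chosen. Define

$$W=\{\mathbf x\in D_0:\Delta_{[-T,-S]}(\mathbf x)\le bS\}$$

if $T>S$, and $W=D_0$ otherwise. This set is determined by $\mathcal F_{-S}$.

**Step 2: the case $|W|\ge J^{-2}$.** For $-S\le i\le0$, let $N_i$ count the cells that meet $W$ and are not visited during $(-S,i]$. Then $N_{-S}\ge J^{-2}2^{Jd}$. For $i\ge-S+3$, let $\zeta_i$ be the fraction of the cells counted by $N_{i-3}$ that are visited during $(i-1,i]$, with $0/0=0$. We have

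$$N_{i-1}-N_i\le\zeta_iN_{i-3}\le\zeta_i(N_i+3n_J).$$

Multiplying the resulting inequalities gives

$$N_{-S}\le N_{-S+2}+3n_J\le(N_0+3n_J)\exp\sum_i\zeta_i.$$

Thus $N_0=0$ implies $\sum\zeta_i\ge\log(cJ^{-2}\tau)\ge\kappa J/2$ for large $J$.

Almost surely, $\sum_{i=-S}^{-1}M_i\le2S\,\mathbb EM_0$ for all large $J$. On this event, (6.2) gives $2\sum\mathbb E[\zeta_i\mid\mathcal F_{i-3}]\le\kappa J/4$ if $c_0$ is small. By Lemma 6.1(a), we then have $N_0>0$ outside an event of probability at most $e^{-\kappa J/12}$.

At a point of $W$ in an unvisited cell, $\Delta_{[-T,0]}\le-b\min(S,T)$. This is the required bound.

**Step 3: the case $|W|<J^{-2}$.** For large $J$ this forces $T>S$. Integrating over $D_0\setminus W$ gives

$$|D_0|\,\|\Delta_{[-T,0]}\|_{D_0}\ge bS(|D_0|-J^{-2})-\Big|\int_{D_0}\Delta_{[-S,0]}\Big|-\int_W|\Delta_{[-S,0]}|.\tag{6.3}$$

Use (2.1) on the first unit of time and (6.1) afterwards. This gives

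$$\mathbb E\Big[\mathbf 1\{|W|<J^{-2}\}\,S^{-1}\int_W|\Delta_{[-S,0]}|\Big]\le C(S^{-1}+J^{-2}).$$

The function $\int_{D_0}K_J(\mathbf x,\cdot)\,d\mathbf x-\mathbf 1_{D_0}$ is bounded and supported within $C2^{-J}$ of $\partial D_0$. So $S^{-1}\int_{D_0}\Delta_{[-S,0]}$ differs in mean by at most $C2^{-J}$ from

$$S^{-1}\int_{-S}^0\mathbf 1_{D_0}(\mathbf X_t)\,dt-\mathbb P(\mathbf X_0\in D_0),$$

which tends to zero almost surely. Once this last quantity is small, Markov's inequality shows that (6.3) is at least $bS|D_0|/2$, outside an event of probability at most $CJ^{-2}$.

The two almost sure statements used above do not involve $T$. The remaining exceptional probabilities are summable in $J$, uniformly in $T$. The theorem follows. □

### *Proof of Theorem 3.2*

We keep the notation of Step 1 above. If the conclusion fails, there is $a>0$ such that, for infinitely many $J$,

$$\mathbb E\|\Delta_{[0,T]}\|_D\le aJ\tau/2,\qquad T_J\le T\le2T_J.$$

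By subtraction and stationarity, $\mathbb E\|\Delta_{[0,T]}\|_D\le aJ\tau$ for all $T\le T_J$. We show that an exponential potential must nevertheless grow linearly.

Let $\mathcal X$ be the set of centres of the cells contained in $D_0$, and let $N\asymp2^{Jd}$ be its cardinality. Put $\theta=\kappa/(16a)$. For integers $0\le t\le T_J-1$, define

$$U_t=\tau^{-1}\mathbb E[\Delta_{[0,t+1]}\mid\mathcal F_t],\qquad\Phi_t=\log\Big(N^{-1}\sum_{\mathbf x\in\mathcal X}e^{-\theta U_t(\mathbf x)}\Big).$$

Then $\mathbb E\max_{\mathcal X}|U_t|\le aJ$ and $\mathbb E|\Phi_t|\le\theta aJ$.

Fix $t$ and an integer $R\ge4$ with $t+R\le T_J-1$. Let $\pi$ be the probability vector on $\mathcal X$ proportional to $e^{-\theta U_t}$, and let $\langle\cdot\rangle$ denote averaging with respect to $\pi$. The event $G=\{\max_{\mathcal X}|U_t|\le2aJ\}\in\mathcal F_t$ has probability at least $1/2$. On $G$, all weights are at most $\tau^{1/2}/N$, so

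$$\sup_{\mathbf y}\langle|K_J(\cdot,\mathbf y)|\rangle\le C\tau^{1/2}.\tag{6.4}$$

With $z_t=\mathbb E[k_{[t,t+1]}\mid\mathcal F_t]$, the increment $Y=\tau(U_{t+R}-U_t)$ satisfies

$$Y=k_{[t,t+R]}-Rf_J+z_{t+R}-z_t,\qquad\mathbb E[Y\mid\mathcal F_t]=\mathbb E[\Delta_{[t+1,t+R+1]}\mid\mathcal F_t].$$

By (H.3) and (2.1), $|\mathbb E\langle Y\rangle|\le CR\,\epsilon(R)$.

Let $v(\mathbf x)$ be the indicator that $G$ occurs and the cell of $\mathbf x$ is visited during $[t+3,t+R]$. By (6.2),

$$\mathbb E[v(\mathbf x)\mid\mathcal F_{t+1}]\le M'/\tau,\qquad\mathbb EM'\le CR,\tag{6.5}$$

where $M'$ does not depend on $\mathbf x$.

For $0<\eta\le1/2$, the probability vector $\pi'=\pi(1-\eta(v-\langle v\rangle))$ has relative entropy at most $\sum(\pi'-\pi)^2/\pi\le\eta^2\langle v\rangle$ with respect to $\pi$. Jensen's inequality under $\pi'$ gives

$$\tau(\Phi_{t+R}-\Phi_t)\ge-\theta\langle Y\rangle+\theta\eta\langle vY\rangle-\theta\eta\langle v\rangle\langle Y\rangle-\tau\eta^2\langle v\rangle.\tag{6.6}$$

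By (6.4) and (6.5), $\tau\mathbb E\langle v\rangle\le CR$ and $\mathbb E|\langle v\rangle\langle Y\rangle|\le CR^2\tau^{-1/2}$. To estimate $\mathbb E\langle vY\rangle$, split $Y$ into three parts.

- We have $vk_{[t+3,t+R]}=\mathbf 1_Gk_{[t+3,t+R]}$. By (H.3), this part contributes at least $(R-3)(b-C\epsilon(R-3))$.
- The part $k_{[t+1,t+3]}+z_{t+R}$ contributes at most $C$ in modulus, by (6.1).
- The part $k_{[t,t+1]}-z_t-Rf_J$ is $\mathcal F_{t+1}$-measurable. By (6.4) and (6.5), it contributes at most $CR^2\tau^{-1/2}$ in modulus.

Hence (6.6) yields

$$\tau\,\mathbb E(\Phi_{t+R}-\Phi_t)\ge(\theta\eta b-C\eta^2)R-o(R)-CR^2\tau^{-1/2},$$

where $o(R)$ is uniform in $J$ and $t$. Choose $\eta$ small, then $R$ large. For all large $J$ the right-hand side is at least one. Summing over $t=0,R,2R,\dots$ gives $2\theta aJ\tau\ge T_J/R-2$. This contradicts $T_J/(J\tau)\to\infty$. □

### *A Balancing Rule*

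Let $\Lambda$ be the disjoint union of finite sets $\Lambda_j$, $j\ge j_0\ge1$. Each $\lambda\in\Lambda_j$ has a centre $\mathbf x_\lambda$ and a function $\chi_\lambda$. For some constants $R_0,C_0\ge1$, we assume the following.

- The function $\chi_\lambda$ vanishes outside the ball $B(\mathbf x_\lambda,R_02^{-j})$.
- It is bounded by $C_0$ and has Lipschitz constant at most $C_02^j$.
- A ball of radius $4R_02^{-j}$ contains $\mathbf x_\lambda$ for at most $C_0$ indices $\lambda\in\Lambda_j$.

**Proposition 6.2.** *Let $b_0>0$, and let $1\le\omega_j\le j^{1/4}$ be nondecreasing. There is a deterministic measurable rule which, from inputs $e_\mu(l)\in[-C_0,C_0]$, $\mu\in\Lambda$, $0\le l\le n$, computes outputs $u_\lambda(n)\in[-2,2]$ with the following properties.*

(i) *The series $\sum_\lambda u_\lambda(n)\chi_\lambda$, summed in fixed finite groups, converges pointwise and has partial sums bounded by $b_0$. If $\omega_j\to\infty$, all its possible sums have a common modulus of continuity.*

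(ii) *Suppose that the inputs are adapted to $(\mathcal H_n)$ and that, for $\lambda\in\Lambda_j$,*

$$\mathbb E[e_\lambda(n)\mid\mathcal H_{n-2}]=0,\qquad\mathbb E[e_\lambda(n)^2\mid\mathcal H_{n-2}]\le C_0/\tau_j.\tag{6.7}$$

*Then, for all $\lambda\in\Lambda_j$, $n\ge0$ and $x\ge0$,*

$$\mathbb P\Big(\Big|\sum_{l=0}^n\big(e_\lambda(l)-u_\lambda(l)/\tau_j\big)\Big|>C\omega_j(j+x)\Big)\le e^{-x}.$$

*Proof.* Let $A$ be a large integer. Until the last sentence of the proof, constants do not depend on $A$. Put

$$a_j=A+j,\qquad L_j=\lceil a_j^{3/2}\tau_j\rceil,\qquad\varepsilon_j=\omega_j^{-1}\min\{1,b_0/(2C_0^2)\}.$$

For large $A$ we have $a_j\ge C_0$ and $a_j^{-1/2}\le\varepsilon_j\le1$.

Arrange the levels in groups $\mathcal G_m=\{j\ge j_0:2^m\le a_j<2^{m+1}\}$, and put $\ell_m=\lceil2m/\kappa\rceil$. For large $A$,

$$2L_i\le\tau_j\qquad\text{if }i,j\in\mathcal G_m\text{ and }i\le j-\ell_m.\tag{6.8}$$

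For $\lambda\in\Lambda_j$ let $B_\lambda=B(\mathbf x_\lambda,4R_02^{-j})$. Say that $\mu$ is *above* $\lambda$ if $B_\lambda\subset B_\mu$. This relation is reflexive and transitive. At most $C_0$ indices of each level $i\le j$ are above $\lambda$, and none of a finer level. By the triangle inequality,

$$\mu\text{ is above }\lambda\ \text{ if }\mu\text{ has a strictly coarser level and }\chi_\mu\chi_\lambda\not\equiv0.\tag{6.9}$$

**Step 1: the rule.** Each $\lambda\in\Lambda_j$ has an *account*, initially zero, and a *queue*, initially empty. The queue holds *packets*, which are real numbers of modulus at most $\varepsilon_j$. At level $j$, time is divided into consecutive *epochs* of $L_j$ steps. At step $n$ we perform three operations.

*Accounting.* Add $e_\lambda(n)$ to the account. If its content $y$ now satisfies $|y|\ge a_j$, an *overflow* occurs. In that case split $\tau_jy$ into at most $3a_j\tau_j/\varepsilon_j$ equal packets, put them in the queue, and reset the account to zero. At the end of an epoch, remove the remaining content $y$ and set $\xi_\lambda=\tau_jy/L_j$ throughout the next epoch. In the first epoch $\xi_\lambda=0$. Thus

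$$|\xi_\lambda(n)|\le a_j^{-1/2}.\tag{6.10}$$

*Testing.* Put

$$\Sigma_{m,k}=\sum_{i\in\mathcal G_m,\ i\le k}\ \sum_{\mu\in\Lambda_i}\xi_\mu(n)\chi_\mu.$$

An index $\lambda$ of level $j\in\mathcal G_m$ *fails* if $|\Sigma_{m,j-\ell_m}(\mathbf x_\lambda)|>2^{-m/8}$. It is *closed* if some index above it, in the same group, fails. Otherwise it is *open*. If $\lambda$ is closed, put $\xi_\lambda(n)$ in its queue as one packet.

*Service.* A nonempty queue releases its oldest packet if, before any release at this step, all strictly coarser indices above it have empty queues.

The output $u_\lambda(n)$ is $\xi_\lambda(n)\mathbf 1\{\lambda\text{ open}\}$ plus the released packet, if there is one.

Any input not yet matched by an output is in the account, in the pending part of the last epoch's remainder, or in the queue. So, if $Q_\lambda(n)$ is the queue length after step $n$,

$$\Big|\sum_{l\le n}\big(e_\lambda(l)-u_\lambda(l)/\tau_j\big)\Big|\le2a_j+\varepsilon_jQ_\lambda(n)/\tau_j.\tag{6.11}$$

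**Step 2: proof of (i).** Fix $\mathbf z\in\mathbb R^d$. By (6.9), the indices that release a packet and have $\chi_\lambda(\mathbf z)\ne0$ all belong to one level. Hence packets from levels at least $j$ contribute at most $C_0^2\varepsilon_j\le b_0/2$ at $\mathbf z$.

In the group $\mathcal G_m$, take an open index $\lambda$ with $\chi_\lambda(\mathbf z)\ne0$ and with the largest possible level $j$, if there is one. By (6.9) and transitivity, all coarser indices in the group whose functions are nonzero at $\mathbf z$ are open. The open indices of the group therefore contribute

$$\Sigma_{m,j-\ell_m}(\mathbf z)+O(\ell_m2^{-m/2}).$$

By (6.10), $\Sigma_{m,j-\ell_m}$ has Lipschitz constant at most $C2^j2^{-m/2}$. Since $\lambda$ does not fail, the contribution is at most $C2^{-m/8}$ in modulus. The sum over all groups is at most $CA^{-1/8}\le b_0/2$.

If $\omega_j\to\infty$, these estimates show that the tails of the series tend to zero uniformly over all inputs. Each finite part is uniformly Lipschitz. This proves (i).

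**Step 3: an index is rarely closed.** Assume (6.7) from now on. Consider the test at time $n$ of an index $\lambda$ of level $j\in\mathcal G_m$. It involves at most $C_02^m$ indices $\mu$, of levels $i\le j-\ell_m$. Each $\xi_\mu(n)$ is determined by the preceding epoch $E_i$, taken to be empty during the first epoch. By (6.8), $E_i\subset(n-\tau_j,n)$.

Condition on $\mathcal H_{n-\lceil\tau_j\rceil}$. By Lemma 6.1(b), the probability of an overflow in one of these accounts during its epoch $E_i$ is at most $C2^m\exp(-c2^{m/2})$. If there is none, the tested quantity equals $\sum_l\zeta_l$, where

$$\zeta_l=\sum_{i:\,l\in E_i}\frac{\tau_i}{L_i}\sum_{\mu\in\Lambda_i}\chi_\mu(\mathbf x_\lambda)e_\mu(l).$$

Here $|\zeta_l|\le C2^m2^{-3m/2}=C2^{-m/2}$. Since $\tau_i$ is geometric, Minkowski's inequality gives

$$\mathbb E[\zeta_l^2\mid\mathcal H_{l-2}]\le C2^{-3m}\Big(\sum_{i:\,l\in E_i}\tau_i^{-1/2}\Big)^2\le C2^{-3m}\sum_{i:\,l\in E_i}\tau_i^{-1}.$$

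The sum of these variances is at most $C2^{-3m}\sum_{i\in\mathcal G_m}L_i/\tau_i\le C2^{-m/2}$. By Lemma 6.1(b), $|\sum\zeta_l|$ exceeds $2^{-m/8}$ with conditional probability at most $C\exp(-c2^{m/4})$.

A union bound over the indices above $\lambda$ in its group now gives, for large $A$,

$$\mathbb P(\lambda\text{ is closed at time }n\mid\mathcal H_{n-\lceil\tau_j\rceil})\le a_j^{-2}/4.$$

Let $I$ be an interval of $|I|$ steps. By Lemma 6.1(a), with probability at least $1-e^{-x}$,

$$\#\{n\in I:\lambda\text{ is closed at time }n\}\le a_j^{-2}|I|/2+\lceil\tau_j\rceil x.\tag{6.12}$$

**Step 4: arrivals in one queue.** We claim that, for $\lambda\in\Lambda_j$, $\alpha\in[a_j^{-2},1]$ and $x\ge a_j$, the number $N_\lambda(I)$ of packets arriving during $I$ satisfies

$$\mathbb P\Big(N_\lambda(I)>\alpha|I|+\frac{C\tau_jx}{\alpha\varepsilon_j^2}\Big)\le2e^{-x}.\tag{6.13}$$

Drop the subscript $j$. Call the gap between two successive overflows *short* if it is less than $H=12a\tau/(\alpha\varepsilon)$. The $H$ steps following an overflow are cut by the epochs into at most $Ca^2$ pieces, each of length at most $\min(H,L)$. A short gap requires the partial sums of the inputs, from the beginning of one piece, to reach $a$ in modulus. By Lemma 6.1(b), given the past at an overflow, this has probability at most

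$$Ca^2\exp\big(-c\max\{a\alpha\varepsilon,a^{1/2}\}\big)\le p_0:=\min\{2^{-4},e^{-c_1a\alpha\varepsilon}\},$$

provided that $A$ is large.

Suppose that $I$ contains more than $k$ overflows, where $k\ge2|I|/H$. Then at least half of the first $k$ gaps between them are short. By successive conditioning, this has probability at most $2^kp_0^{k/2}\le p_0^{k/4}$. Take

$$k=\Big\lceil\frac{2|I|}H+\frac{4x}{c_1a\alpha\varepsilon}\Big\rceil.$$

With probability at least $1-e^{-x}$, overflows then produce at most

$$3ka\tau/\varepsilon\le\alpha|I|/2+C\tau x/(\alpha\varepsilon^2)$$

packets. Together with (6.12), this proves (6.13).

**Step 5: the queue is short.** We use a busy-period argument, as for the single-server queue of Lindley (1952). Fix $\lambda\in\Lambda_j$, a time $n$ and $x\ge a_j$. Let $\mathcal A$ be the set of indices above $\lambda$. Whenever some queue in $\mathcal A$ is nonempty, a coarsest such queue releases a packet, because everything above it belongs to $\mathcal A$.

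Apply (6.13) to the members of $\mathcal A$ of level $i$, with

$$\alpha_i=\max\{a_i^{-2},(16C_0)^{-1}(j-i+1)^{-2}\}.$$

For large $A$, the sum of these numbers over $\mathcal A$ is at most $1/4$. Also, $\sum_{i\le j}\tau_i/(\alpha_i\varepsilon_i^2)\le C\tau_j/\varepsilon_j^2$. Hence, with probability at least $1-2C_0je^{-x}$,

$$\sum_{\mu\in\mathcal A}N_\mu(I)\le|I|/4+C_1\tau_jx/\varepsilon_j^2.$$

Put $h_k=2^{k+2}C_1\tau_jx/\varepsilon_j^2$, and apply this with $2^kx$ in place of $x$. Outside an event of probability at most $Cje^{-x}$, at most $h_k/2$ packets arrive in $\mathcal A$ during the last $\lfloor h_k\rfloor$ steps up to $n$, for every $k\ge0$.

Let $h$ be the largest integer such that some queue in $\mathcal A$ is nonempty after each of the last $h$ steps. These queues were all empty just before those steps, and at least one packet left in each step. So at least $h$ packets arrived. This excludes $h\in(h_k/2,h_k]$ for every $k\ge1$.

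Therefore $h\le h_0$ and $Q_\lambda(n)\le h_0/2$. The right-hand side of (6.11) is then at most $C\omega_jx$. Replacing $x$ by $x+a_j+\log(Cj)$ gives (ii). □

### *Proof of Theorem 4.1*

We may replace $\omega_j$ by $\min(\omega_j,j^{1/4})$. It suffices to obtain some lag $\delta$, since time can be rescaled.

**Step 1: a random curve.** Let $Q$ be a cube containing $D$ in its interior. Let $p$ be a compactly supported Lipschitz probability density, positive on $Q$. Let $q$ be a Lipschitz probability density on $\mathbb R$, supported in $[1/2,3/2]$, with mean one. Take independent variables $\mathbf Z_n\sim p$ and $\vartheta_n\sim q$, $n\ge0$, and put

$$\mathcal H_n=\sigma(\mathbf Z_l,\ l\le n+1;\ \vartheta_l,\ l\le n).$$

For $1\le\beta<d$ there is a curve $\gamma_0:[0,1]\to\mathbb R^d$ with $\gamma_0(0)=0$ and

$$c|\sigma-\sigma'|^{1/\beta}\le|\gamma_0(\sigma)-\gamma_0(\sigma')|\le C|\sigma-\sigma'|^{1/\beta}.$$

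For $\beta=1$ take a segment. For $\beta>1$ take a generalized Koch curve (Assouad (1983), Section 4). Put

$$\gamma(\sigma,\mathbf v)=\sigma\mathbf v+R_1\gamma_0(\min\{\sigma,1-\sigma\}).$$

For $\beta=0$ put $\gamma\equiv0$. The $n$th *arc* is

$$\Gamma_n(\sigma)=\mathbf Z_n+\gamma(\sigma,\mathbf Z_{n+1}-\mathbf Z_n),\qquad0\le\sigma<1.$$

If $\beta\ge1$, consecutive arcs join continuously. For large $R_1$, we also have $|\Gamma_n(\sigma)-\Gamma_n(\sigma')|\ge|\sigma-\sigma'|^{1/\beta}$ on each half of $[0,1)$. So in all cases, including $\beta=0$,

$$|\{\sigma:\Gamma_n(\sigma)\in B\}|\le Ch^\beta\quad\text{for each ball }B\text{ of radius }h.\tag{6.14}$$

The mean occupation measure of an arc has the density

$$f^0(\mathbf x)=\int_0^1\!\!\int p(\mathbf x-\gamma(\sigma,\mathbf v))\,p(\mathbf x+\mathbf v-\gamma(\sigma,\mathbf v))\,d\mathbf v\,d\sigma.$$

It is continuous and compactly supported. It is positive on $Q$, as is seen by taking $\sigma$ near zero. Since $\int_Dg<1$, there is a uniformly continuous $w$, bounded between positive constants, such that $\bar f=wf^0$ is a probability density equal to $g$ on $D$.

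**Step 2: the controlled time change.** Consider the functions $\phi(2^{j_0}\cdot-\mathbf k)$ and $\psi_i(2^j\cdot-\mathbf k)$, $j\ge j_0$, whose supports meet $D$. Choose $j_0\ge1$ so large that all are supported in a cube $Q'$ interior to $Q$. Denote them by $\psi_\lambda$, indexed by level, and set $\chi_\lambda=\psi_\lambda$.

We add one index $*$ at level $j_0$, to control elapsed time. Let $\psi_*$ be one minus the sum of the selected scaling functions. Let $\chi_*$ be Lipschitz, supported in $Q\setminus Q'$, with integral $2^{-j_0d}$. Since $\int\phi=1$ and $\int\psi_i=0$,

$$\int\psi_\lambda\chi_\mu=2^{-jd}\mathbf 1\{\lambda=\mu\},\qquad\lambda\in\Lambda_j,\ \mu\in\Lambda.\tag{6.15}$$

Use the rule of Proposition 6.2 with $b_0=\frac12\min_Q\bar f$ and with the inputs defined recursively below. Set $u_\lambda(n)=0$ for $n<0$, and put

$$v_n=\sum_\lambda u_\lambda(n-2)\chi_\lambda,\qquad w_n=w-v_n/f^0,$$

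where the quotient is zero outside $Q$. Then $w/2\le w_n\le3w/2$, and $w_n$ is $\mathcal H_{n-2}$-measurable. With $t_0=0$, define

$$y_n(\sigma)=\int_0^\sigma w_n(\Gamma_n(\sigma'))\,d\sigma',\qquad\mathbf X_{t_n+\vartheta_ny_n(\sigma)}=\Gamma_n(\sigma),\qquad t_{n+1}=t_n+\vartheta_ny_n(1).$$

This time change is bi-Lipschitz with nonrandom constants. Hence the path is bounded and satisfies (H.1), and $c_2\le t_{n+1}-t_n\le C_2$.

Let $\nu_n$ be the occupation measure of $\mathbf X$ on $[t_n,t_{n+1})$. The variables $\mathbf Z_n,\mathbf Z_{n+1},\vartheta_n$ are independent of $\mathcal H_{n-2}$, so $\mathbb E[\nu_n\mid\mathcal H_{n-2}]$ has density $\bar f-v_n$. For $\lambda\in\Lambda_j$, the input is

$$e_\lambda(n)=2^{j\beta}\Big(\nu_n(\psi_\lambda)-\int\psi_\lambda(\bar f-v_n)\Big).$$

By (6.14), $\nu_n(|\psi_\lambda|)\le C2^{-j\beta}$, and the conditional mean of this quantity is at most $C2^{-jd}$. Thus the inputs are bounded and satisfy (6.7). The constant $C_0$ is determined by the bounds $w/2\le w_n\le3w/2$, so it can be fixed before the rule is chosen.

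**Step 3: the discrepancy.** By (6.15),

$$2^{j\beta}\Big(\nu_n(\psi_\lambda)-\int\psi_\lambda\bar f\Big)=e_\lambda(n)-u_\lambda(n-2)/\tau_j.$$

The delay changes partial sums by a bounded amount. So, for each $N$, with probability at least $1-e^{-x}$,

$$2^{j\beta}\Big|\sum_{n<N}\Big(\nu_n(\psi_\lambda)-\int\psi_\lambda\bar f\Big)\Big|\le C\omega_j(j+x).\tag{6.16}$$

Summing over $*$ and the scaling functions gives $\mathbb P(|t_N-N|>C(1+x))\le e^{-x}$.

Let $N(t)$ be the index of the arc traversed at time $t$. Apply the last inequality at two integers on either side of $t$, at a sufficiently large distance of order $1+x$, the lower one being replaced by $0$ if it is negative. This gives $|N(t)-t|\le C(1+x)$ with probability at least $1-2e^{-x}$.

Now take a union bound in (6.16) over these $O(1+x)$ values of $N$. An incomplete arc contributes $O(2^{-j\beta})$, and $|\int\psi_\lambda\bar f|\le C2^{-jd}$. For a bounded interval $I\subset[0,\infty)$, put

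$$\mathcal I_\lambda(I)=2^{j\beta}\int_I\Big(\psi_\lambda(\mathbf X_t)-\int\psi_\lambda\bar f\Big)dt.$$

Applying the preceding estimate at both endpoints of $I$ and adjusting constants, we obtain

$$\mathbb P\big(|\mathcal I_\lambda(I)|>C\omega_j(j+x)\big)\le e^{-x}.\tag{6.17}$$

**Step 4: conditional densities.** Fix a time $t'$ and $n\ge2$. Given $\mathcal H_{n-2}$, the quantities $t_{n-1},\mathbf Z_{n-1},w_{n-1},w_n$ are known. On $\{N(t')=n\}$,

$$t'=t_{n-1}+\vartheta_{n-1}y_{n-1}(1)+\vartheta_ny_n(\sigma),\qquad\mathbf X_{t'}=\Gamma_n(\sigma).$$

Change variables from $\vartheta_{n-1}$ to $\sigma$. On this event, $(\sigma,\mathbf Z_n,\mathbf Z_{n+1})$ has the conditional subprobability density

$$\Psi(\sigma,\mathbf z,\mathbf z')=p(\mathbf z)p(\mathbf z')\int\frac{\vartheta\,w_n(\Gamma_n(\sigma))}{y_{n-1}(1)}\,q\Big(\frac{t'-t_{n-1}-\vartheta y_n(\sigma)}{y_{n-1}(1)}\Big)q(\vartheta)\,d\vartheta,$$

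where all arcs are evaluated with $\mathbf Z_n=\mathbf z$ and $\mathbf Z_{n+1}=\mathbf z'$. The corresponding subprobability density of $\mathbf X_{t'}$ is

$$\int_0^1\!\!\int\Psi\big(\sigma,\mathbf x-\gamma(\sigma,\mathbf v),\mathbf x+\mathbf v-\gamma(\sigma,\mathbf v)\big)\,d\mathbf v\,d\sigma.\tag{6.18}$$

This is bounded by a constant, because $\Psi$ is bounded and $\mathbf v$ ranges over a bounded set. If $\omega_j\to\infty$, the functions $w_n$ have a common modulus of continuity. The same then holds for $\Psi$ in $(\mathbf z,\mathbf z')$, and for (6.18) in $\mathbf x$.

Take $\delta=2C_2$. The index $N(t)$ is a stopping time, and $\mathcal H_{N(t)}$ determines the path up to time $t$. Moreover,

$$N(t)+2\le N(t+\delta)\le N(t)+1+\delta/c_2.$$

Sum (6.18) over these boundedly many indices and take conditional expectations. We find that $\mathbf X_{t+\delta}$ has a uniformly bounded conditional density given the path up to $t$. If $\omega_j\to\infty$, this density has a nonrandom modulus of continuity $\varpi$.

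Thus, for every bounded $G\ge0$ depending on the path up to $t$, and every $h\in C_c(\mathbb R^d)$,

$$\begin{aligned}|\mathbb E[Gh(\mathbf X_{t+\delta})]|&\le C\|h\|_1\mathbb EG,\\ |\mathbb E[G\{h(\mathbf X_{t+\delta}+\mathbf y)-h(\mathbf X_{t+\delta})\}]|&\le\varpi(|\mathbf y|)\|h\|_1\mathbb EG.\end{aligned}\tag{6.19}$$

The second line is asserted only when $\omega_j\to\infty$. Conversely, by duality, these inequalities imply the stated properties of the conditional density.

**Step 5: stationarity.** Extend the path to negative times by a constant. The paths with values in a fixed closed ball that satisfy (H.1) with a fixed $L$ form a compact metrizable space under local $L_1$ convergence. Shifts act continuously on it.

Average the laws of $\mathbf X_{u+\cdot}$ over $u\in[0,R]$, and let $\mathbb P_\infty$ be a weak limit point as $R\to\infty$. This law is stationary. Under it, a fixed time is almost surely not a jump time, so evaluation at that time is almost surely continuous.

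Hence (6.19) passes to $\mathbb P_\infty$, first for continuous $G$ depending on finitely many times and then for all $G$. The events in (6.17) are open, so that bound also passes to $\mathbb P_\infty$.

We have $\#\Lambda_j\le C2^{jd}$. Apply (6.17) to $I=[0,k2^{-j\beta}]$, $k\ge1$, with $x=2dj+2\log k$. Between these grid times $\mathcal I_\lambda$ changes by a bounded amount. By the Borel–Cantelli lemma,

$$\sup_{j\ge j_0,\ \lambda\in\Lambda_j,\ T>0}\frac{|\mathcal I_\lambda([0,T])|}{\omega_j(j+\log(2+T))}<\infty\qquad\mathbb P_\infty\text{-a.s.}\tag{6.20}$$

A union bound with $x=j(d+y)$, integrated over $y\ge0$, also gives

$$\sup_T\mathbb E_\infty\Theta_T<\infty,\qquad\Theta_T=\sup_{j\ge j_0,\ \lambda\in\Lambda_j}\frac{|\mathcal I_\lambda([0,T])|}{j\omega_j}.\tag{6.21}$$

**Step 6: ergodicity.** We check that almost every ergodic component of $\mathbb P_\infty$ inherits (6.19)–(6.21). For (6.20) this is immediate. Invariant events belong to $\mathcal F_0$ up to null sets, so in (6.19) we may multiply $G$ by an invariant indicator. Using countable dense families of test functions and of vectors $\mathbf y$, we obtain (6.19) for almost every component.

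For (6.21), let $m(T)$ be the mean of $\Theta_T$ under a component. Stationarity and the triangle inequality give $m(T)\le m(S)+m(S+T)$. Averaging over $S\in[0,R]$ yields

$$\sup_Tm(T)\le\liminf_{R\to\infty}\frac2R\int_0^{2R}m(S)\,dS.$$

By Fatou's lemma and (6.21), the right-hand side is finite for almost every component. Fix a component with all three properties, and let $\mathbf X$ have this law. Then (i) holds.

The boundedness of $m$ implies $\int\psi_\lambda f=\int\psi_\lambda\bar f$ for all $\lambda$. Thus $P_Jf=P_J\bar f$ on $D$ for $J\ge j_0$. Letting $J\to\infty$ gives $f=g$ almost everywhere on $D$.

The wavelet expansion of the estimator and the bounded overlap of the supports give

$$T\mathcal E_{T,J}\le C\sum_{j=j_0}^J2^{j(d-\beta)}\max_{\lambda\in\Lambda_j}|\mathcal I_\lambda([0,T])|.$$

Since $\kappa>0$, (6.21) and (6.20) imply (ii) and (iii).

**Step 7: proof of (iv).** By (6.19), the stationary family $(F_t)$ is uniformly bounded and equicontinuous, with a common compact support. So $f=\mathbb EF_0$ is continuous. Birkhoff's theorem on a countable dense set, together with equicontinuity, gives $\|T^{-1}\int_0^TF_t\,dt-f\|_\infty\to0$ almost surely.

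Let $F_t^{(R)}$ be the conditional density of $\mathbf X_t$ given only the path on $[t-\delta-R,t-\delta]$. These densities have the same bound and modulus of continuity. Take a regularized version of this martingale in $R$, which does not affect time integrals. By martingale convergence and equicontinuity,

$$\eta_R:=\sup_{R'\ge R}\|F_0^{(R')}-F_0\|_\infty\to0\quad a.s.$$

The conditional density given the past started at zero is $F_t^{(t-\delta)}$. By Birkhoff's theorem, for every $R$,

$$\limsup_{T\to\infty}\frac1T\int_\delta^T\|F_t^{(t-\delta)}-F_t\|_\infty\,dt\le\mathbb E\eta_R\quad a.s.$$

The right-hand side tends to zero as $R\to\infty$. All the quantities involved are bounded, so both convergences also hold in $L^2$. □

### *Proof of Corollary 4.2*

By polynomial reproduction, $\|f_J-f\|_D\le C2^{-Js}$ for large $J$. Also,

$$2^{-J_Ts}\asymp\frac{J_T2^{J_T\kappa}}T\asymp\varrho_T,\qquad J_T\asymp\log T.$$

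(i) Since $\widehat f_{T,J}\in V_J$, condition (4.1) gives the bound for $J\le J_T$. Together with the bias estimate, it also gives $\mathcal E_{T,J}\le C\|\widehat f_{T,J}-f\|_D$ for large $J$. For $J>J_T$, apply Theorem 3.1 with $J_1=J_T$.

(ii) and (iv) Apply Theorem 4.1 on $D'$. For (ii) take $\omega_J\equiv1$. For (iv) let $\omega_J\to\infty$ so slowly that $\omega_{J_T}\le\Omega_T$ for all large $T$.

(iii) Suppose that $\mathbb E\|\widehat f_{T,J(T)}-f\|_D\le C\varrho_T$ for all large $T$. Put $T_J=C'J2^{J(s+\kappa)}$. If $C'$ is large, (4.1) forces $J(T)\ge J$ throughout $[T_J,2T_J]$, for all large $J$. On this interval,

$$\widehat f_{T,J}-f_J=P_J(\widehat f_{T,J(T)}-f).$$

By (2.1), on the smaller cube $D_0$ we obtain

$$\mathbb E\|\widehat f_{T,J}-f_J\|_{D_0}\le C\varrho_T\le CJ2^{J\kappa}/T.$$

This contradicts Theorem 3.2 applied to $D_0$. □

## REFERENCES

1. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$", Bull. Soc. Math. France **111**, 429–448 (1983).
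2. M. Benaïm and C.-E. Gauthier, "Self-Repelling Diffusions on a Riemannian Manifold", Probab. Theory Related Fields **169**, 63–104 (2017).
3. D. Blanke and D. Bosq, "A Family of Minimax Rates for Density Estimators in Continuous Time", Stochastic Anal. Appl. **18** (6), 871–900 (2000).
4. D. Bosq, "Parametric Rates of Nonparametric Estimators and Predictors for Continuous Time Processes", Ann. Statist. **25** (3), 982–1000 (1997).
5. S. Bouzebda, S. Didi, and L. El Hajj, "Multivariate Wavelet Density and Regression Estimators for Stationary and Ergodic Continuous Time Processes: Asymptotic Results", Math. Methods Statist. **24** (3), 163–199 (2015).
6. J. V. Castellana and M. R. Leadbetter, "On Smoothed Probability Density Estimation for Stationary Processes", Stochastic Process. Appl. **21** (2), 179–193 (1986).
7. R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, "The Power of Online Thinning in Reducing Discrepancy", Probab. Theory Related Fields **174**, 103–131 (2019).
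8. M. Ehler, M. Gräf, S. Neumayer, and G. Steidl, "Curve Based Approximation of Measures on Manifolds by Discrepancy Minimization", Found. Comput. Math. **21**, 1595–1642 (2021).
9. D. A. Freedman, "On Tail Probabilities for Martingales", Ann. Probab. **3** (1), 100–118 (1975).
10. E. Giné and R. Nickl, "Uniform Limit Theorems for Wavelet Density Estimators", Ann. Probab. **37** (4), 1605–1646 (2009).
11. F. Leblanc, "Discretized Wavelet Density Estimators for Continuous Time Stochastic Processes", in *Lecture Notes in Statist.*, Vol. 103: *Wavelets and Statistics* (Springer, New York, 1995), pp. 209–224.
12. D. V. Lindley, "The Theory of Queues with a Single Server", Proc. Cambridge Philos. Soc. **48**, 277–289 (1952).
13. E. Masry, "Multivariate Probability Density Estimation by Wavelet Methods: Strong Consistency and Rates for Stationary Time Series", Stochastic Process. Appl. **67** (2), 177–193 (1997).
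14. Y. Meyer, *Wavelets and Operators* (Cambridge Univ. Press, Cambridge, 1992).
15. Y. Peres, K. Talwar, and U. Wieder, "Graphical Balanced Allocations and the $(1+\beta)$-Choice Process", Random Structures Algorithms **47** (4), 760–775 (2015).
16. C. Pugh and M. Shub, "Ergodic Elements of Ergodic Actions", Compositio Math. **23**, 115–122 (1971).
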